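\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Posterior Contraction for\\ Wasserstein Repulsive Gaussian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the posterior contraction theorem of Huang and Ng for Wasserstein repulsive Gaussian mixtures. The proof rests on one inequality, which bounds the $L_1$ distance to the true density by finitely many Fourier coefficients and one tail probability. This inequality supplies both the test and the finite mixture approximation, so that no sieve, covering number or Kullback--Leibler estimate is required. The argument uses fewer assumptions and gives the faster rate $(\log n)^{p+\alpha/4}/\sqrt n$, where $p$ is the dimension and $\alpha$ is the tail exponent of the prior on the means.
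\end{abstract}

\noindent\textbf{Keywords:} Repulsive Prior, Gaussian Mixture, Posterior Contraction, Fourier Series

\section{Introduction}

Repulsive priors discourage a Bayesian mixture from fitting one cluster with several nearly identical components \cite{Petralia2012,Xie2020,Hayashida2026}. It is natural to ask whether this harms density estimation. For repulsion between the means of Gaussian components with simultaneously diagonalizable covariances, Xie and Xu \cite{Xie2020} showed that the posterior still contracts at a nearly parametric rate. Huang and Ng \cite{Huang2025} introduced the Wasserstein repulsive Gaussian mixture (WRGM) model, in which the component distributions themselves repel each other, and obtained such a rate for full covariance matrices.

Both proofs verify the conditions of a general theorem of \cite{Kruijer2010}. In \cite{Huang2025} this requires a lower bound on the normalizing constant of the prior, a partitioned sieve, a perturbation bound for spectral decompositions, and the metric entropy of the orthogonal group. It also requires matching mixed moments of means and precision matrices, and lemmas adapted from \cite{Xie2020} for passing to Kullback--Leibler neighborhoods. We know of no other proof of the theorem.

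In this work, we replace these steps by a consequence of Parseval's identity. Up to a negligible error, the $L_1$ distance from \emph{any} mixture in the model to the true density is controlled by the expectations of $O((\log n)^p)$ bounded functions. Estimating these expectations by sample means gives a test against all distant mixtures at once. Matching them by Carath\'eodory's theorem gives a finite mixture close to the truth, and a volume computation bounds the prior mass near it.

Several of the ideas have precedents. The use of a very small total variation ball in place of a Kullback--Leibler neighborhood goes back to Le Cam \cite{LeCam1973}; see also \cite[Chapter 6]{Ghosal2017}. Gin\'e and Nickl \cite{Gine2011} derived contraction rates from tests based on the concentration of linear estimators, and Scricciolo \cite{Scricciolo2014} combined this approach with Fourier decay for univariate location mixtures. For univariate Gaussian location mixtures with scale bounded below, Bariletto and Walker \cite{Bariletto2026} show that consistency needs no tail or entropy condition on the prior. Discretization by Carath\'eodory's theorem is taken from Ghosal and van der Vaart \cite{Ghosal2001}, who match polynomial moments, as does \cite{Saha2020} for multivariate location mixtures. Trigonometric moments are used in \cite{Ma2024} for lower bounds on the approximation error. What we add is the inequality of Lemma~\ref{lem_fourier}, which is unaffected by distant means or varying covariances, and its use in both halves of the proof.

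Section~\ref{sec_background} lists the classical facts that we use and fixes notation. Section~\ref{sec_method} describes the model and states the theorem, and Section~\ref{sec_discussion} comments on the scope of the argument. The complete proof is in Appendices~\ref{sec_proofs} and~\ref{sec_technical}.

\section{Background and Notations}
\label{sec_background}

\subsection{Background}

The squared Wasserstein distance $W_2^2(\nu,\nu')$ is the infimum of $\mathbb{E}\|X-X'\|^2$ over all couplings of $X\sim\nu$ and $X'\sim\nu'$. By Jensen's inequality,
\begin{equation}
\label{eqn_w2}
W_2^2\big(N(m,\Sigma),N(m',\Sigma')\big)\ge\|m-m'\|^2 .
\end{equation}
We need nothing else about $W_2$. The proof also uses three textbook results.

\begin{itemize}
\item \emph{Parseval's identity.} If $u$ is integrable on $Q=[-a,a)^p$, then
\[
\vol(Q)\int_Q|u|^2=\sum_{j\in\Z^p}\Big|\int_Q e^{\mathrm{i}\pi j^\top y/a}u(y)\,dy\Big|^2 ,
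\]
where the two sides are finite or infinite together.

\item \emph{Carath\'eodory's theorem.} The mean of a probability distribution on a compact subset of $\R^D$ is a convex combination of $D+1$ points of that subset, not necessarily distinct.

\item \emph{Hoeffding's inequality} \cite{Hoeffding1963}. If $\bar X$ is the average of $n$ independent variables with values in $[-b,b]$, then $\PP(\mathbb{E}\bar X-\bar X\ge x)\le\exp(-nx^2/(2b^2))$ for all $x>0$.
\end{itemize}

\subsection{Notations}

Fix $0<\underline\sigma<\overline\sigma<\infty$, and let $\cS$ be the set of symmetric $p\times p$ matrices with all eigenvalues in $[\underline\sigma^2,\overline\sigma^2]$. As a subset of $\R^{p(p+1)/2}$, it is compact and convex with nonempty interior. For $\theta=(m,\Sigma)\in\R^p\times\cS$, let $\phi_\theta$ be the density of $N(m,\Sigma)$. For a probability distribution $F$ on $\R^p\times\cS$, put $f_F=\int\phi_\theta\,dF(\theta)$, and let $\cF$ be the class of all such mixtures.

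We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L_1$ or $\ell_1$ norm, and $\vol$ for Lebesgue measure. On the simplex $\Delta^K$ of probability vectors $(w_1,\dots,w_K)$, volume refers to the first $K-1$ coordinates, so $\vol(\Delta^K)=1/(K-1)!$. The law of an i.i.d.\ sample $y_{1:n}=(y_1,\dots,y_n)$ from $f$ is $\PP_f$, with density $f^{\otimes n}$. For the true density $f_0$ we write $\PP_0$ and $\mathbb{E}_0$. The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$ and on the quantities in the assumptions below. Their values may change from line to line.

\section{Methodology}
\label{sec_method}

\subsection{Model Specification}

The WRGM prior $\Pi$ of \cite{Huang2025} is the law of $f=\sum_{k=1}^Kw_k\phi_{\theta_k}$, generated as follows. First $K$ is drawn from a distribution $p_K$ on the positive integers. Given $K$, the weights have the symmetric Dirichlet distribution with parameter $\beta$. Independently of the weights, the parameters $\theta_k=(m_k,\Sigma_k)$ have joint density
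\begin{equation}
\label{eqn_prior}
\frac1{Z_K}\,h_K(\theta_1,\dots,\theta_K)\prod_{k=1}^Kp_m(m_k)\,p_\Sigma(\Sigma_k),
\end{equation}
where $p_m$ and $p_\Sigma$ are probability densities and $Z_K$ normalizes the product. The repulsion is given by $h_1=1$ and, for $K\ge2$, by either
\begin{equation}
\label{eqn_repulsion}
h_K=\min_{k<l}g_{kl}
\qquad\text{or}\qquad
h_K=\Big(\prod_{k<l}g_{kl}\Big)^{1/K}.
\end{equation}
Here $g_{kl}=g\big(W_2^2(N(m_k,\Sigma_k),N(m_l,\Sigma_l))\big)$ for a strictly increasing function $g:\R_+\to[0,1]$. Since $h_K\le1$, we have $Z_K\le1$.

\subsection{Posterior Contraction Rate}

\subsubsection{Assumptions}

We use the following subset of the conditions in \cite{Huang2025}, keeping their labels. The first three concern the model.
\begin{itemize}
\item[A0] The true density is $f_0=f_{F_0}$, where $F_0(\|m\|\ge x)\le B_1e^{-b_1x^2}$ for all $x>0$, with $B_1,b_1>0$.
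\item[A1] There are $\delta,c_2>0$ such that $g(x)\ge c_2\epsilon$ for all $0<\epsilon<\delta$ and $x\ge\epsilon$.
\item[A3] All component covariances, under $F_0$ and under the prior, lie in $\cS$.
\end{itemize}
The other four concern the prior.
\begin{itemize}
\item[B1] The Dirichlet parameter satisfies $0<\beta\le1$.
\item[B3] There are $\alpha\ge2$ and $B_3,b_3>0$ such that $p_m(m)\ge B_3e^{-b_3\|m\|^\alpha}$ on $\R^p$.
\item[B4] The density $p_\Sigma$ is an inverse-Wishart density, restricted to $\cS$ and renormalized.
\item[B5$'$] There is $b_4>0$ such that $p_K(K)\ge e^{-b_4K\log K}$ for all large $K$.
\end{itemize}

\begin{remark}
Huang and Ng assume in addition that $\log g$ is square integrable under the base prior (A2), that $p_m$ has a sub-Gaussian tail (B2), and an upper bound on the tail of $p_K$ (the other half of B5). They leave the set of covariances unnamed beyond A3, which places it inside our $\cS$, while their B4 spreads the prior over all of our $\cS$. Our choice of $\cS$ therefore loses no generality. The inequality $\underline\sigma<\overline\sigma$ is needed for B4 to define a density.
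\end{remark}

\subsubsection{Posterior Contraction Rate}

\begin{theorem}
\label{thm_main}
Assume A0, A1, A3, B1, B3, B4 and B5$'$, let $h_K$ be either function in \eqref{eqn_repulsion}, and put $\epsilon_n=(\log n)^{p+\alpha/4}/\sqrt n$. Then there is a constant $M$ such that
\[
\mathbb{E}_0\,\Pi\big(f:\|f-f_0\|_1>M\epsilon_n\mid y_{1:n}\big)\longrightarrow0 .
\]
\end{theorem}

\begin{remark}
Theorem 1 of \cite{Huang2025} asserts that this posterior probability tends to zero in $\PP_0$-probability when $\epsilon_n$ is replaced by $(\log n)^t/\sqrt n$ with $t>\frac{p^2}2+p+\frac{\alpha+2}4$. Every such $t$ exceeds $p+\frac\alpha4$, so that result follows from Theorem~\ref{thm_main} and Markov's inequality. Our exponent is also below the threshold $p+\frac{\alpha+2}4$ obtained in \cite[Theorem 4]{Xie2020} for simultaneously diagonalizable covariances.
\end{remark}

\section{Discussion}
\label{sec_discussion}

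We have derived the contraction rate of the WRGM posterior from one inequality between densities. The frequencies in that inequality range over a $p$-dimensional lattice, however many parameters a component has. This is why the term $p^2/2$ disappears from the exponent. The resulting test works on all of $\cF$, which is why no upper bound on the prior is needed.

The repulsion enters only through $h_K\le1$ and a bound $h_K\ge r^{CK}$ when the means are at least $r$ apart, for small $r$. The inverse-Wishart prior enters only through a positive lower bound on $\cS$. The theorem thus holds for any other choices with these properties. We have kept the test as simple as possible, and do not claim that the power of the logarithm is optimal. Covariances with eigenvalues approaching zero would require a further argument, since the Fourier decay would no longer be uniform.

\appendix

\section{Proofs of Theoretical Results}
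\label{sec_proofs}

We first reduce Theorem~\ref{thm_main} to a testing bound and a prior mass bound, and then derive both from Lemma~\ref{lem_fourier}. A routine Lipschitz estimate is left to Appendix~\ref{sec_technical}. Throughout, $n$ is sufficiently large and $L=\log n$.

\subsection{Proof of Theorem \ref{thm_main}}

\begin{proof}
For $M\ge8$, let
\[
\cV_n=\{f\in\cF:\|f-f_0\|_1>M\epsilon_n\},\qquad
\cB_n=\{f\in\cF:\|f-f_0\|_1\le n^{-3/2}\}.
\]
Lemma~\ref{lem_test} gives events $E_n$ with
\begin{equation}
\label{eqn_test}
\PP_0(E_n^c)\to0,\qquad \sup_{f\in\cV_n}\PP_f(E_n)\le\exp(-cM^2L^{p+\alpha/2}),
\end{equation}
and Lemma~\ref{lem_mass} gives
\begin{equation}
\label{eqn_mass}
\Pi(\cB_n)\ge\exp(-CL^{p+\alpha/2}),
\end{equation}
where $c$ and $C$ do not depend on $M$.

We combine them by Le Cam's argument. Let $q_n=\Pi(\cB_n)^{-1}\int_{\cB_n}f^{\otimes n}\,d\Pi(f)$. Since $\|f^{\otimes n}-f_0^{\otimes n}\|_1\le n\|f-f_0\|_1$, we have $\|q_n-f_0^{\otimes n}\|_1\le n^{-1/2}$. The denominator in Bayes' formula is at least $\Pi(\cB_n)\,q_n(y_{1:n})$, so
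\[
\Pi(\cV_n\mid y_{1:n})\,q_n(y_{1:n})\le\frac1{\Pi(\cB_n)}\int_{\cV_n}f^{\otimes n}(y_{1:n})\,d\Pi(f).
\]
Integrate this over $E_n$. As posterior probabilities are at most one, we obtain
\[
\mathbb{E}_0\,\Pi(\cV_n\mid y_{1:n})\le\PP_0(E_n^c)+n^{-1/2}+\frac{\sup_{f\in\cV_n}\PP_f(E_n)}{\Pi(\cB_n)} .
\]
By \eqref{eqn_test} and \eqref{eqn_mass}, the right side tends to zero once $cM^2>C$.
\end{proof}

We now define the bounded functions on which both bounds depend. Let
\[
\eta=n^{-2},\qquad a=A\sqrt L,\qquad Q=[-a,a)^p,\qquad \Theta=\{m:\|m\|\le a\}\times\cS .
\]
A draw from $f_0$ has the form $m+\Sigma^{1/2}z$, with $(m,\Sigma)\sim F_0$ and an independent standard normal $z$. Its norm is at most $\|m\|+\overline\sigma\|z\|$. By A0 we can therefore fix the constant $A$ so large that
\begin{equation}
\label{eqn_tails}
F_0(\Theta^c)\le\eta,\qquad\int_{Q^c}f_0\le\eta .
\end{equation}
Put $s=(\pi\underline\sigma/a)^2\asymp1/L$ and $J=\{j\in\Z^p:s\|j\|^2\le10L\}$. Let $\psi:\R^p\to[-1,1]^D$ have the coordinates
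\[
1_{Q^c}(y)\qquad\text{and}\qquad\cos(\pi j^\top y/a),\quad\sin(\pi j^\top y/a)\quad(j\in J).
\]
Since $J$ is the set of lattice points in a ball of radius $\asymp L$, we have $D=2|J|+1\asymp L^p$. For $u\in L_1(\R^p)$, write $Tu=\int\psi u\in\R^D$, and note that $\|Tu\|\le\sqrt D\,\|u\|_1$. The first lemma is an approximate converse.

\begin{lemma}
\label{lem_fourier}
Every $f\in\cF$ satisfies $\|f-f_0\|_1\le3\|Tf-Tf_0\|+5\eta$.
\end{lemma}

\begin{proof}
Let $u=f-f_0$, and wrap it onto $Q$ by setting $u^\circ(y)=\sum_{l\in\Z^p}u(y+2al)$. The series converges in $L_1(Q)$, and $\int_Q|u-u^\circ|\le\int_{Q^c}|u|$. Now $|u|\le u+2f_0$, and $\int_{Q^c}u$ is a coordinate of $Tu$. Hence \eqref{eqn_tails} gives
\begin{equation}
\label{eqn_wrap}
\|u\|_1\le\int_Q|u^\circ|+2\int_{Q^c}|u|\le\int_Q|u^\circ|+2\|Tu\|+4\eta .
\end{equation}
By periodicity of the exponential,
\[
u_j:=\int_Qe^{\mathrm{i}\pi j^\top y/a}u^\circ(y)\,dy=\int_{\R^p}e^{\mathrm{i}\pi j^\top y/a}u(y)\,dy,\qquad j\in\Z^p .
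\]
The characteristic function of $\phi_\theta$ at $\xi$ has modulus $e^{-\xi^\top\Sigma\xi/2}\le e^{-\underline\sigma^2\|\xi\|^2/2}$. This bound passes to mixtures, so $|u_j|\le2e^{-s\|j\|^2/2}$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\Big(\int_Q|u^\circ|\Big)^2\le\sum_{j\in\Z^p}|u_j|^2\le\|Tu\|^2+4\sum_{j\notin J}e^{-s\|j\|^2}.
\]
For $j\notin J$ we have $e^{-s\|j\|^2/2}\le n^{-5}$, so the last term is at most
\[
4n^{-5}\sum_{j\in\Z^p}e^{-s\|j\|^2/2}\le4n^{-5}\big(1+\sqrt{2\pi/s}\big)^p\le\eta^2 .
\]
Thus $\int_Q|u^\circ|\le\|Tu\|+\eta$, and \eqref{eqn_wrap} completes the proof.
\end{proof}

The test compares $Tf_0$ with the sample mean $\bar\psi=n^{-1}\sum_{i=1}^n\psi(y_i)$.

\begin{lemma}
\label{lem_test}
The events $E_n=\{\|\bar\psi-Tf_0\|\le\epsilon_n\}$ satisfy \eqref{eqn_test} for every $M\ge8$.
\end{lemma}

\begin{proof}
We have $n\epsilon_n^2/D\asymp L^{p+\alpha/2}$. Chebyshev's inequality gives $\PP_0(E_n^c)\le D/(n\epsilon_n^2)\to0$.

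Let $f\in\cV_n$. Since $5\eta\le M\epsilon_n/4$, Lemma~\ref{lem_fourier} gives $\|Tf-Tf_0\|\ge M\epsilon_n/4$. Let $v$ be the unit vector in the direction of $Tf-Tf_0$. On $E_n$,
\[
v^\top(Tf-\bar\psi)\ge M\epsilon_n/4-\epsilon_n\ge M\epsilon_n/8 .
\]
Under $\PP_f$, the variables $v^\top\psi(y_i)$ are independent, have mean $v^\top Tf$, and lie in $[-\sqrt D,\sqrt D]$. Hoeffding's inequality yields $\PP_f(E_n)\le\exp(-M^2n\epsilon_n^2/(128D))$.
\end{proof}

For the prior mass, we find one finite mixture close to $f_0$ and shrink the parameter space towards it. As in \cite{Xie2020,Huang2025}, the repulsion is bounded below by keeping the means apart.

\begin{lemma}
\label{lem_mass}
The WRGM prior satisfies \eqref{eqn_mass}.
\end{lemma}

\begin{proof}
\emph{A finite mixture.} Let $N=D+1$, and let $F_1$ be $F_0$ conditioned on $\Theta$. By \eqref{eqn_tails}, $\|f_{F_1}-f_0\|_1\le2\eta$. The map $\theta\mapsto T\phi_\theta$ is continuous by Lemma~\ref{lem_lipschitz}, the set $\Theta$ is compact, and $Tf_{F_1}=\int T\phi_\theta\,dF_1(\theta)$. Carath\'eodory's theorem therefore gives a point
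\[
\omega^*=(w^*,\theta_1^*,\dots,\theta_N^*)\in\Omega:=\Delta^N\times\Theta^N
\]
whose mixture $f^*=\sum_kw_k^*\phi_{\theta_k^*}$ satisfies $Tf^*=Tf_{F_1}$. By Lemma~\ref{lem_fourier},
\[
\|f^*-f_0\|_1\le3\|Tf_{F_1}-Tf_0\|+5\eta\le(6\sqrt D+5)\eta .
\]

\emph{Nearby parameters.} Let $U=(1-\eta)\omega^*+\eta\Omega$, which lies in $\Omega$ by convexity. For $(w,\theta_1,\dots,\theta_N)\in U$, Lemma~\ref{lem_lipschitz} gives
\[
\Big\|\sum_kw_k\phi_{\theta_k}-f^*\Big\|_1\le\|w-w^*\|_1+C\max_k\|\theta_k-\theta_k^*\|\lesssim a\eta .
\]
Since $(a+\sqrt D)\eta=o(n^{-3/2})$, all these mixtures lie in $\cB_n$. With $d=p+p(p+1)/2$,
\[
\vol(U)=\eta^{N-1+dN}\,\frac{\vol(\Theta)^N}{(N-1)!}\ge e^{-CNL},
\]
because $\vol(\Theta)\ge1$ and $N\le n$.

\emph{The repulsion.} Let $U'$ be the part of $U$ on which $\|m_k-m_l\|\ge\eta^2$ for all $k\ne l$. Under the uniform distribution on $U$, the means are independent and uniform on balls of radius $a\eta\ge\eta$. A given pair is then within distance $\eta^2$ with probability at most $\eta^p$. As $N^2\eta^p\le1/2$, we get $\vol(U')\ge\vol(U)/2$. On $U'$, \eqref{eqn_w2} and A1 give $1\ge g_{kl}\ge c_2\eta^4$. Hence $h_N\ge(c_2\eta^4)^N$ for both choices in \eqref{eqn_repulsion}.

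\emph{The prior density.} By B1, the Dirichlet density $\Gamma(N\beta)\Gamma(\beta)^{-N}\prod_kw_k^{\beta-1}$ is at least $\Gamma(\beta)^{-N}$ once $N\beta\ge2$. By B4, $p_\Sigma$ is continuous and positive on the compact set $\cS$, so it has a positive minimum there. Using \eqref{eqn_prior}, B3 and $Z_N\le1$, we find that on $U'$ the prior density given $K=N$ is at least
\[
\Big(\Gamma(\beta)^{-1}\cdot c_2\eta^4\cdot B_3e^{-b_3a^\alpha}\cdot\min_{\cS}p_\Sigma\Big)^N\ge e^{-CN(L+a^\alpha)} .
\]
Finally, B5$'$ gives $p_K(N)\ge e^{-b_4NL}$. Multiplying the bounds on $p_K(N)$, on the density and on $\vol(U')$ yields $\Pi(\cB_n)\ge e^{-CN(L+a^\alpha)}$. This is \eqref{eqn_mass}, since $N\asymp L^p$, $a^\alpha\asymp L^{\alpha/2}$ and $\alpha\ge2$.
\end{proof}

\section{Technical Lemma}
\label{sec_technical}

\begin{lemma}
\label{lem_lipschitz}
For all $\theta,\theta'\in\R^p\times\cS$, we have $\|\phi_\theta-\phi_{\theta'}\|_1\le C\|\theta-\theta'\|$.
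\end{lemma}

\begin{proof}
With $x=\Sigma^{-1}(y-m)$, the derivatives of $\log\phi_\theta(y)$ with respect to $m$ and $\Sigma$ are $x$ and $(xx^\top-\Sigma^{-1})/2$. Since $\Sigma^{-1}$ is bounded on $\cS$,
\[
\int\|\nabla_\theta\phi_\theta(y)\|\,dy\lesssim\int(1+\|y-m\|^2)\,\phi_\theta(y)\,dy\le1+p\overline\sigma^2 .
\]
Integrate along the segment from $\theta$ to $\theta'$, which stays in the convex set $\R^p\times\cS$.
\end{proof}

\end{document}
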